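# Active Learning by Local Prediction Uncertainty: Optimal Label Complexity at the Optimal Stream Length

Claude

*Autonomous unpublished manuscript*

We study stream-based active learning for vector-valued regression with a general loss. Consider a convex $L$-Lipschitz loss and a convex class of linear predictors from $\mathbb R^p$ to $\mathbb R^d$. Suppose that every $\epsilon$-optimal predictor is within mean distance $\beta\epsilon^\alpha$ of an optimal one, where $\alpha<1$, and let $\Gamma=L^2\beta^2\epsilon^{2\alpha-2}$. We give an algorithm that reaches excess risk $\epsilon$ with probability $1-\delta$ after reading $O(\chi\Gamma\ln(p/\delta))$ features and labeling $O(p\Gamma\ln(1/\delta))$ of them. Here $\chi\ge p$ is the largest Lewis weight of a feature. Neither bound depends on $d$ or on the cardinality of the class. Both are minimax optimal up to a factor depending only on $\alpha$, and the first is optimal even among learners that see every label. We also determine the label complexity for finite classes and nonconvex losses up to an iterated logarithm, and we apply the results to contextual stochastic linear optimization (CSLO).

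## 1 INTRODUCTION

A learner that observes a stream of features spends two resources. It waits for features to arrive, and it pays for the labels that it requests. The number of labels needed to reach a given risk is the *label complexity*, and we call the number of features the *stream length*. A selective learner saves labels, but it may have to wait longer.

For a complicated loss, the value of a label is hard to assess. Anonymous [2024] proposes to use prediction uncertainty instead. The resulting algorithm, IWAL-PU, labels $x$ with probability proportional to the largest distance between two plausible predictions at $x$. Its analysis assumes a finite class $\mathcal H$, an $L$-Lipschitz loss, and a pointwise error bound: every $\epsilon$-optimal predictor is within $\phi(\epsilon,x)$ of the optimal one at each $x$. Suppose that predictions have unit scale and that $\bar\phi(\epsilon)=\sup_x\phi(\epsilon,x)$ is of order $\epsilon^\alpha$. Theorem 1 of that paper then gives excess risk $\epsilon$ with

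$$\tilde O\Big(\frac{L^2\ln|\mathcal H|}{\epsilon^2}\Big)\text{ features}\qquad\text{and}\qquad\tilde O\Big(\frac{L^2\bar\phi(\epsilon)\ln|\mathcal H|}{\epsilon^2}\Big)\text{ labels.}$$

For a grid of $d\times p$ coefficient matrices, $\ln|\mathcal H|$ is at least of order $pd$. Computing the uncertainty also requires maximizing a norm over a confidence set, which that paper does heuristically. This raises a question: how few features and labels are needed, and can one rule based on prediction uncertainty attain both minima?

Our contributions are as follows.

- For convex losses and convex classes of linear predictors, we give one algorithm that attains both minima (Theorem 1).
  - The stream length falls from order $\epsilon^{-2}$ to $\epsilon^{2\alpha-2}$. The label complexity falls from order $\epsilon^{\alpha-2}$ to $\epsilon^{2\alpha-2}$.
  - In the label bound, $p$ replaces $\ln|\mathcal H|$, with no factor $d$, $\ln p$ or $\ln(1/\epsilon)$.
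  - The error bound is needed only on average over $x$. The class may be infinite and misspecified.
  - The uncertainty has a closed form, and each label triggers one convex program.
- We prove matching lower bounds. We also show that a selection rule that ignores past labels must pay a factor $\ln p$ (Theorem 2).
- In the full generality of [Anonymous, 2024], we determine the label complexity up to an iterated logarithm (Theorem 3). There the factor $\ln|\mathcal H|$ is unavoidable.
- For CSLO with $n$ labels, we improve the decision risk rates $n^{-1/3}$, $n^{-2/3}$ and $n^{-(1+\kappa)/3}$ of that paper to $n^{-1/2}$, $n^{-1}$ and $n^{-(1+\kappa)/2}$ (Theorem 4).

### 1.1 Example of application: Routing under rare conditions

A dispatcher predicts the travel times on $d$ road segments from $p$ covariates and then solves a shortest path problem. A label is a survey of the whole network. If one covariate indicates an event that occurs once in a thousand trips, then $\chi\ge1000$. In the worst case, a supervised learner needs a number of surveys proportional to $\chi\ln p$. Our algorithm waits for the same number of trips, up to a constant factor. The number of surveys it orders is proportional to $p$, however rare the event is.

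### 1.2 Related work

Importance-weighted active learning is due to Beygelzimer et al. [2009]. Cortes et al. [2019] sharpen it by letting the slackness depend on the expected number of queries, and the upper bound in Theorem 3 is a short application of their idea. Hanneke [2025] determines the leading term of the label complexity of agnostic binary classification. For CSLO, Liu et al. [2023] select samples by distance to degeneracy, and Wan et al. [2026] use a directional uncertainty over a finite class.

The closest bounds to Theorem 1 come from sampling by Lewis weights [Lewis, 1978; Talagrand, 1990; Cohen and Peng, 2015]. For the absolute loss and $d=1$, Chen and Dereziński [2021] and Parulekar et al. [2021] prove uniform deviation bounds. In our notation these give $O(p\Gamma\ln(p\Gamma/\delta))$ labels, or $O(p\Gamma\ln p)$ for constant $\delta$. Woodruff and Yasuda [2024] treat $\ell_p$ objectives with many responses, up to polylogarithmic factors. Reis and Rothvoss [2026] remove the logarithm when sparsifying a known $\ell_1$ norm.

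These methods cannot yield Theorem 1. Rules that ignore past labels lose $\ln p$ by Theorem 2. Moreover, uniform deviation bounds for general convex losses must depend on $d$, even when $p=1$ [Feldman, 2016].

Our algorithm borrows several tools. Ganti [2015] combines importance weighting with mirror descent. Abernethy et al. [2008] explore with local ellipsoids, and Bubeck et al. [2018] add a logarithmic barrier to an entropy regularizer. The restart schemes follow Juditsky and Nesterov [2014]. Best-arm identification is a special case of our problem. There the factor $\ln p$ was removed by Even-Dar et al. [2006], and our lower bound adapts the construction of Mannor and Tsitsiklis [2004]. The new ingredients are the uncertainty score (5) and its analysis in Lemmas 2 and 3.

## 2 IMPORTANCE-WEIGHTED MIRROR DESCENT FOR VECTOR-VALUED REGRESSION

We first describe the model and a convenient coordinate system. We then state the algorithm and analyze it.

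### 2.1 Preliminaries

Pairs $(x,c)$ are drawn independently from an unknown distribution, and $c$ is revealed only on request. The marginal $\mu$ of $x$ has bounded support $\mathcal X$ that spans $\mathbb R^p$. The hypothesis class is $\mathcal H=\{x\mapsto\Theta x:\Theta\in K\}$, where $K\subseteq\mathbb R^{d\times p}$ is closed and convex. A learner must output a member of $\mathcal H$.

We assume that the risk $R(\Theta)=\mathbb E[\ell(\Theta x,c)]$ is finite and attains its minimum $R^*$ on a nonempty set $K^*\subseteq K$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $C$ denotes universal constants. Quotients by $\|x\|$ are zero at $x=0$. For a matrix $V$ with $p$ columns, let $N(V)=\mathbb E\|Vx\|$.

A distribution is in *Lewis position* if

$$\mathbb E\big[xx^T/\|x\|\big]=I/p.\tag{1}$$

Taking traces gives $\mathbb E\|x\|=1$. Every distribution with bounded, spanning support can be put in Lewis position by an invertible linear map $A$ [Lewis, 1978]. The *Lewis weight* of $x$ is $p\|Ax\|$, and its mean is $p$. The learner is given an upper bound $\chi$ on the Lewis weights under $\mu$. A loose value of $\chi$ will affect the stream length but not the label bound.

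The learner starts with an unlabeled pilot sample $x_1,\dots,x_m$. Let $\hat N(V)=\frac1m\sum_i\|Vx_i\|$. The next lemma is a version of the embedding theorems of Talagrand [1990] and Cohen and Peng [2015]. It is proved in Appendix A.

**Lemma 1 (Pilot sample).** *Let $m\ge C\chi\ln(ep/\delta)$. With probability at least $1-\delta$, the pilot sample spans $\mathbb R^p$, and in coordinates that put its empirical distribution in Lewis position,*

$$\tfrac12N(V)\le\hat N(V)\le2N(V)\quad\text{for every matrix }V\text{ with }p\text{ columns},\tag{2}$$

$$\|x\|\le2\chi/p\ \text{ on }\mathcal X,\qquad\mathbb E_\mu[xx^T]\preceq4\chi I/p^2.\tag{3}$$

From now on we use these coordinates. Replacing $x$ by $Ax$ and $\Theta$ by $\Theta A^{-1}$ changes no prediction. Let $z$ be the random unit vector that equals $x_i/\|x_i\|$ with probability $\|x_i\|/m$. Then

$$\mathbb E_z[zz^T]=I/p,\qquad\hat N(V)=\mathbb E_z\|Vz\|,\qquad\|V\|\le p\hat N(V).\tag{4}$$

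The inequality follows from $\|V\|^2/p=\mathbb E_z\|Vz\|^2\le\|V\|\hat N(V)$.

### 2.2 Active learning algorithm based on local prediction uncertainty

The algorithm runs in epochs. An epoch has a center $\Theta_0\in K$ and a radius $r>0$, and it searches the compact convex set

$$K_r=\{\Theta\in K:\hat N(\Theta-\Theta_0)\le r\}.$$

At a point $\Theta\in K_r$, define

$$u_\Theta(z)=1+\frac{\|(\Theta-\Theta_0)z\|}{r},\qquad B_\Theta=p\,\mathbb E_z\Big[\frac{zz^T}{u_\Theta(z)}\Big],\qquad\sigma_\Theta(x)=\|B_\Theta^{-1}x\|.\tag{5}$$

The score $\sigma_\Theta$ is a prediction uncertainty over an ellipsoid, since

$$\sigma_\Theta(x)=\max\{\|\Theta'x-\Theta x\|:\|(\Theta'-\Theta)B_\Theta\|\le1\}.$$

At the center it is proportional to the Lewis weight computed from the pilot sample. It then grows in the directions in which the labels have moved the predictor.

Given a confidence level $\delta$, put $\Lambda=\ln(3/\delta)$ and $\tau=1+\ln(1+p)/\Lambda$. Both are at least one. Let

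$$\zeta(s)=(1+s)\ln(1+s)-s,\qquad\omega(s)=s-\ln(1+s).$$

The regularizer is

$$\psi(\Theta)=\mathbb E_z\Big[(\zeta+\tau\omega)\big(\|(\Theta-\Theta_0)z\|/r\big)\Big],$$

and $D(\Theta',\Theta)=\psi(\Theta')-\psi(\Theta)-\langle\nabla\psi(\Theta),\Theta'-\Theta\rangle$ is its Bregman divergence. We write $g(a,c)$ for a measurable choice of subgradient of $\ell(\cdot,c)$ at $a$.

**Algorithm 1** One epoch of Importance-Weighted Mirror Descent (IWMD)

> **Input:** center $\Theta_0$, radius $r$, precision $\gamma\in(0,1]$, confidence $\delta$.
>
> 1. Set $T\leftarrow\lceil43^2\chi\tau\Lambda/\gamma^2\rceil$, $\eta\leftarrow\sqrt{\tau\Lambda/(\chi T)}$ and $\Theta_1\leftarrow\Theta_0$.
> 2. For $t=1,\dots,T$:
>    - Receive a new feature $x_t$ and set $q_t\leftarrow\min\{1,\ p\,\sigma_{\Theta_t}(x_t)/(2\chi\tau)\}$.
>    - Draw $Q_t\in\{0,1\}$ with mean $q_t$.
>    - If $Q_t=1$, request $c_t$ and set $G_t\leftarrow g(\Theta_tx_t,c_t)x_t^T/(Lrq_t)$. Otherwise set $G_t\leftarrow0$.
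>    - Set $\Theta_{t+1}\leftarrow\arg\min_{\Theta\in K_r}\{\eta\langle G_t,\Theta\rangle+D(\Theta,\Theta_t)\}$.
> 3. Return $\bar\Theta=\frac1T\sum_{t=1}^T\Theta_t$.

The iterate changes only when a label is requested. The two parts of $\psi$ have separate roles. The barrier $\omega$ controls the steps taken when $q_t<1$, and it removes $\ln p$ from the label bound. The entropy $\zeta$ controls the steps taken when $q_t$ is capped at one, and it keeps the stream short.

### 2.3 Convergence and label complexity analysis

Define the *mean error modulus*

$$\Delta(\epsilon)=\sup\Big\{\min_{\Theta^*\in K^*}N(\Theta-\Theta^*):\ \Theta\in K,\ R(\Theta)-R^*\le\epsilon\Big\}.$$

**Assumption 1.**

*(1) **(Convex Lipschitz loss)** Each $\ell(\cdot,c)$ is convex, and $\|g(\Theta x,c)\|\le L$ for all $\Theta\in K$, $x\in\mathcal X$ and $c$.*

*(2) **(Mean error bound)** $\Delta\le\bar\Delta$ for a given positive function $\bar\Delta$.*

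A pointwise error bound $\phi$ implies $\Delta(\epsilon)\le\mathbb E[\phi(\epsilon,x)]\le\bar\phi(\epsilon)$. Section 4 shows that the gaps can be large. Let

$$\Gamma(\epsilon)=L^2\bar\Delta(\epsilon)^2/\epsilon^2.$$

The full algorithm IWMD starts from a point of $K$ whose excess risk is at most $2^J\epsilon$. It draws the pilot sample with confidence $\delta/2$. For $k=J,J-1,\dots,1$, it then replaces the current point by the output of Algorithm 1, centered at that point, with

$$r_k=2\bar\Delta(2^k\epsilon),\qquad\gamma_k=\frac1{4\sqrt{\Gamma(2^k\epsilon)}},\qquad\delta_k=\frac{\delta}{2^{k+1}}.$$

Epochs with $\gamma_k>1$ are skipped. If all epochs are skipped, so is the pilot sample.

**Theorem 1 (Stream length and label complexity).** *Suppose that Assumption 1 holds, and let $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, IWMD satisfies all of the following.*

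- *(a) Its output $\hat\Theta$ has $R(\hat\Theta)-R^*\le\epsilon$.*
- *(b) It reads at most $C\chi\sum_{k=1}^J\Gamma(2^k\epsilon)\,(k+\ln(p/\delta))$ features, including the pilot sample.*
- *(c) It requests at most $Cp\sum_{k=1}^J\Gamma(2^k\epsilon)\,(k+\ln(1/\delta))$ labels.*

*In particular, if $\bar\Delta(\epsilon)=\beta\epsilon^\alpha$ with $0\le\alpha<1$, then the numbers of features and labels are at most*

$$\frac{C}{(1-\alpha)^2}\,\chi\,\Gamma(\epsilon)\ln\frac{ep}\delta\qquad\text{and}\qquad\frac{C}{(1-\alpha)^2}\,p\,\Gamma(\epsilon)\ln\frac e\delta .$$

Theorem 1 is proved in Section 2.3.1. The other results of this section are proved in Appendix A. The first shows that neither bound can be improved.

**Theorem 2 (Lower bounds).** *Let $\chi\ge p\ge4$ and $\delta\le1/8$. Let $\bar\Delta$ be nondecreasing with $\bar\Delta(t)/t$ nonincreasing, and suppose that $\Gamma(\epsilon)\ge24^2$. There is a family of problems satisfying Assumption 1, with $d=1$, $\mathbb E[c|x]\in\mathcal H$ and a common known marginal whose Lewis weights are at most $\chi$, for which the following holds. Any learner that reaches excess risk $\epsilon$ with probability $1-\delta$ on every problem in the family needs a budget of*

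- *(a) $\Omega(p\,\Gamma(\epsilon)\ln(1/\delta))$ labels, however long the stream is;*
- *(b) $\Omega(\chi\,\Gamma(\epsilon)\ln(p/\delta))$ features, even if it sees every label;*
- *(c) $\Omega(p\,\Gamma(\epsilon)\ln(p/\delta))$ labels, if its requests do not depend on earlier labels.*

Thus, for power-law error bounds, there is no minimax trade-off between the two resources. At constant confidence, active learning saves a factor of order $(\chi/p)\ln p$ in labels over supervised learning. The exponent of $\epsilon$ is the same for both.

IWAL-PU does not need to know its error bound. The same is true of our method, at a logarithmic cost.

**Proposition 1 (Unknown error bound).** *Suppose that Assumption 1.(1) holds and that the initial point is within $N$-distance $r_0/2$ of $K^*$. After the pilot sample, run $J$ epochs with radii $r_j=2^{-j}r_0$, $j=0,\dots,J-1$, a common precision $\gamma\in(0,1]$, and confidence $\delta/(2J)$. With probability at least $1-\delta$, this uses at most $CJ\chi\gamma^{-2}\ln(epJ/\delta)$ features and $CJp\gamma^{-2}\ln(eJ/\delta)$ labels, and the output has excess risk at most $\epsilon$ for every $\epsilon>0$ such that*

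$$8\gamma L\max\{\Delta(\epsilon),2^{-J}r_0\}\le\epsilon.$$

Finally, we return to the general setting of [Anonymous, 2024], without convexity or linearity.

**Theorem 3 (Finite classes and nonconvex losses).** *Let $\mathcal H$ be a finite class of at least two bounded predictors, with risk minimizer $h^*$, and let $\ell(\cdot,c)$ be $L$-Lipschitz. Suppose that for all $\epsilon\ge0$, the inequality $R(h)-R^*\le\epsilon$ implies $\|h(x)-h^*(x)\|\le\phi(\epsilon,x)$ for all $x$, where $\mathbb E[\phi(\epsilon,x)]\le\beta\epsilon^\alpha$ and $0<\alpha<1$.*

- *(a) IWAL-PU, with a modified slackness that does not depend on $\phi$, has the following guarantee. With probability at least $1-\delta$, for all $n\ge1$, its excess risk after $n$ labels is at most*
$$C_\alpha\Big(\frac{L^2\beta^2\ln(|\mathcal H|\ln(3n)/\delta)}{n}\Big)^{1/(2-2\alpha)},$$
*where $C_\alpha$ depends only on $\alpha$.*
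- *(b) If $|\mathcal H|\ge4$, $\delta\le1/8$ and $L\beta\epsilon^\alpha\ge8\epsilon$, then every learner needs $\Omega(L^2\beta^2\epsilon^{2\alpha-2}\ln(|\mathcal H|/\delta))$ labels on some such problem.*

#### 2.3.1 Proof of Theorem 1

We fix a pilot sample that satisfies (2) and (3), and we consider one epoch. Let $\mathbb E_{t-1}$ denote expectation given the history before $x_t$ arrives. For $\Theta\in K_r$, (4) gives

$$1\le u_\Theta(z)\le1+p,\qquad\mathbb E_z[u_\Theta(z)]\le2.\tag{6}$$

We first show that the mean uncertainty stays bounded wherever the iterate moves.

**Lemma 2 (Mean uncertainty).** *For $\Theta\in K_r$, we have $\sigma_\Theta(x)\ge\|x\|$ and $\mathbb E_\mu[\sigma_\Theta(x)]\le4$. Consequently,*

$$q_t\ge\frac{p\|x_t\|}{2\chi\tau},\qquad\mathbb E_{t-1}[Q_t]\le\frac{2p}{\chi\tau}.\tag{7}$$

*Proof of Lemma 2.* We drop the subscript $\Theta$. By (4) and (6), $0\prec B\preceq I$, which gives the first claim.

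Let $v$ be a unit eigenvector of $B$ with eigenvalue $b$. By Cauchy–Schwarz,

$$1=\big(p\,\mathbb E_z(z^Tv)^2\big)^2\le b\cdot p\,\mathbb E_z\big[u(z)(z^Tv)^2\big].$$

Dividing by $b$ and summing over an orthonormal eigenbasis gives $\operatorname{tr}B^{-1}\le p\,\mathbb E_zu$. A second use of Cauchy–Schwarz gives

$$\big(\mathbb E_z\|B^{-1}z\|\big)^2\le\mathbb E_zu\cdot\mathbb E_z\frac{z^TB^{-2}z}{u(z)}=\mathbb E_zu\cdot\frac{\operatorname{tr}B^{-1}}p\le(\mathbb E_zu)^2\le4.$$

By (2), $\mathbb E_\mu\sigma=N(B^{-1})\le2\hat N(B^{-1})\le4$. Both parts of (7) follow, because $p\|x_t\|/(2\chi\tau)\le1$ by (3). □

Next we bound the effect of one step. Define

$$Y_t=\sup_V\big\{\eta|\langle G_t,V\rangle|-D(\Theta_t+V,\Theta_t)\big\}.$$

**Lemma 3 (One step).** *We have $0\le Y_t\le\tau$ and $\mathbb E_{t-1}[Y_t]\le16\eta^2\chi$.*

*Proof of Lemma 3.* The functions $\zeta$ and $\omega$ vanish at zero together with their first derivatives. Also, $\zeta''(s)=(1+s)^{-1}$ and $\omega''(s)=(1+s)^{-2}$ are decreasing. For $f\in\{\zeta,\omega\}$, the map $y\mapsto f(\|y\|)$ is twice continuously differentiable. Its Hessian has eigenvalues $f''(\|y\|)$ and $f'(\|y\|)/\|y\|\ge f''(\|y\|)$.

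Fix $V$, and write $u=u_{\Theta_t}$ and $a(z)=\|Vz\|/(ru(z))$. For $s\in[0,1]$ we have $u_{\Theta_t+sV}\le u(1+sa)$. Taylor's formula therefore gives

$$D(\Theta_t+V,\Theta_t)\ge\mathbb E_z\int_0^1(1-s)\Big[\frac{ua^2}{1+sa}+\frac{\tau a^2}{(1+sa)^2}\Big]ds=\mathbb E_z\big[u\,\zeta(a)+\tau\,\omega(a)\big].\tag{8}$$

For $a\ge0$ and $0\le b\le1/2$, maximizing over $a$ shows that

$$ab-\omega(a)\le-b-\ln(1-b)\le b^2,\qquad ab-\zeta(a)\le e^b-1-b\le b^2.\tag{9}$$

The choice of $T$ ensures that $\eta\chi\le1/4$. If $Q_t=0$, then $Y_t=0$. If $Q_t=1$, then $|\langle G_t,V\rangle|\le\|Vx_t\|/(rq_t)$, and there are two cases.

*Case 1: $q_t<1$.* Let $v=B_{\Theta_t}^{-1}x_t/\sigma_{\Theta_t}(x_t)$, which is a unit vector. Then

$$\frac{x_t}{q_t}=\frac{2\chi\tau}{p}B_{\Theta_t}v=2\chi\tau\,\mathbb E_z\Big[\frac{z\,(z^Tv)}{u(z)}\Big].$$

Hence $\eta|\langle G_t,V\rangle|\le\tau\,\mathbb E_z[ab]$, where $b(z)=2\eta\chi|z^Tv|\le1/2$. By (8), (9) and (4),

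$$Y_t\le\tau\,\mathbb E_z[b^2]=4\tau\eta^2\chi^2/p\le\tau.$$

*Case 2: $q_t=1$.* By (4), $x_t=p\,\mathbb E_z[z(z^Tx_t)]$. Hence $\eta|\langle G_t,V\rangle|\le\mathbb E_z[uab]$, where $b(z)=\eta p|z^Tx_t|\le2\eta\chi\le1/2$ by (3). By (8), (9) and (6),

$$Y_t\le\mathbb E_z[ub^2]=\eta^2p^2\,\mathbb E_z\big[u(z)(z^Tx_t)^2\big]\le1/2.$$

We now take expectations, using (7) in the first case and (3) and (6) in the second:

$$\mathbb E_{t-1}[Y_t]\le\frac{2p}{\chi\tau}\cdot\frac{4\tau\eta^2\chi^2}p+\eta^2p^2\cdot2\cdot\frac{4\chi}{p^2}=16\eta^2\chi.\qquad□$$

**Lemma 4 (One epoch).** *With probability at least $1-\delta$, Algorithm 1 requests at most $Cp\Lambda/\gamma^2$ labels, and*

$$R(\bar\Theta)\le\min_{\Theta\in K_r}R(\Theta)+\gamma Lr.$$

*Proof of Lemma 4.* We use a standard martingale bound. Let $\xi_t\le b$ be adapted, and fix $0<\theta\le1/b$. The inequality $e^y\le1+y+y^2$ for $y\le1$ and Markov's inequality give, with probability at least $1-e^{-\Lambda}=1-\delta/3$,

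$$\sum_t\xi_t\le\sum_t\mathbb E_{t-1}[\xi_t]+\theta\sum_t\mathbb E_{t-1}[\xi_t^2]+\Lambda/\theta.\tag{10}$$

If $0\le\xi_t\le b$ and $\theta=1/b$, the right side is at most $2\sum_t\mathbb E_{t-1}[\xi_t]+b\Lambda$. We apply (10) three times.

Let $U$ minimize $R$ over $K_r$, and let $X_t=\langle G_t,\Theta_t-U\rangle$. The optimality condition for $\Theta_{t+1}$ gives

$$\eta\langle G_t,\Theta_{t+1}-U\rangle\le D(U,\Theta_t)-D(U,\Theta_{t+1})-D(\Theta_{t+1},\Theta_t).$$

Add $\eta\langle G_t,\Theta_t-\Theta_{t+1}\rangle$ to both sides and sum over $t$. Since $D(U,\Theta_1)=\psi(U)$, we obtain

$$\eta\sum_tX_t\le\psi(U)+\sum_tY_t.$$

Because $\zeta(s)\le s\ln(1+s)$ and $\omega(s)\le s$, (6) gives $\psi(U)\le\ln(1+p)+\tau\le2\tau\Lambda$. Lemma 3 and (10) give $\sum_tY_t\le32\eta^2\chi T+\tau\Lambda=33\tau\Lambda$. Therefore,

$$\sum_tX_t\le35\sqrt{\chi\tau\Lambda T}.$$

By (4), $\|\Theta_t-U\|\le2pr$, so (7) gives $|X_t|\le4\chi\tau$. By (2), $\mathbb E_{t-1}|X_t|\le N(\Theta_t-U)/r\le4$. Thus $\mathbb E_{t-1}[X_t^2]\le16\chi\tau$. Applying (10) to $-X_t$ with $\theta=\frac14\sqrt{\Lambda/(\chi\tau T)}\le1/(4\chi\tau)$ gives

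$$\sum_t\mathbb E_{t-1}[X_t]\le\sum_tX_t+8\sqrt{\chi\tau\Lambda T}\le43\sqrt{\chi\tau\Lambda T}\le\gamma T.$$

Since $q_t>0$ whenever $x_t\neq0$, the importance weights are unbiased. The subgradient inequality then gives $R(\Theta_t)-R(U)\le Lr\,\mathbb E_{t-1}[X_t]$. Averaging over $t$ and using convexity proves the risk bound.

Finally, (7) and (10) give $\sum_tQ_t\le4pT/(\chi\tau)+\Lambda\le Cp\Lambda/\gamma^2$. □

*Proof of Theorem 1.* Apply Lemma 1, and apply Lemma 4 to each epoch conditionally on its past. The total failure probability is at most $\delta/2+\sum_k\delta_k\le\delta$. We work on the event that none of these failures occurs.

Part *(a)*. Suppose that the excess risk before epoch $k$ is at most $2^k\epsilon$. Then the center is within $N$-distance $\bar\Delta(2^k\epsilon)$ of $K^*$. If the epoch is skipped, the Lipschitz property bounds the excess risk by $L\bar\Delta(2^k\epsilon)<2^{k-2}\epsilon$. Otherwise $K_{r_k}$ meets $K^*$ by (2), and Lemma 4 bounds the new excess risk by $\gamma_kLr_k=2^{k-1}\epsilon$. The claim follows by induction.

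Parts *(b)* and *(c)*. In an epoch that is run, $\gamma_k^{-2}=16\Gamma(2^k\epsilon)\ge1$, $\Lambda=\ln(3/\delta_k)$ and $\tau\Lambda=\ln(3(1+p)/\delta_k)$. Summing the epoch lengths and the label bounds of Lemma 4 gives both claims. The pilot sample is at most a constant times as long as any one epoch.

For a power law, $\Gamma(2^k\epsilon)=4^{-(1-\alpha)k}\Gamma(\epsilon)$, and $\sum_{k\ge1}k4^{-(1-\alpha)k}\le C(1-\alpha)^{-2}$. □

## 3 LABEL COMPLEXITY FOR CONTEXTUAL STOCHASTIC LINEAR OPTIMIZATION

We now convert Theorem 1 into guarantees for decisions.

### 3.1 Preliminaries

Let $S\subset\mathbb R^d$ be compact and convex with diameter $D_S$, and let $w^*(a)\in\arg\min_{w\in S}a^Tw$. Elmachtoub and Grigas [2022] define the decision loss

$$\ell_{\rm SPO}(a,c)=c^T(w^*(a)-w^*(c))$$

and its convex surrogate

$$\ell_{\rm SPO+}(a,c)=\max_{w\in S}(c-2a)^Tw+(2a-c)^Tw^*(c).$$

The surrogate has subgradient $2(w^*(c)-w^*(2a-c))$, so Assumption 1.(1) holds with $L=2D_S$. The *distance to degeneracy* $\nu_S(a)$ is the distance from $a$ to the cost vectors with several optimal decisions [El Balghiti et al., 2022]. As in [Anonymous, 2024], we require consistency.

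**Assumption 2.** *The function $h^*(x)=\mathbb E[c|x]$ is the unique minimizer of the SPO+ risk in $\mathcal H$.*

### 3.2 Bounds for the SPO risk

**Theorem 4 (SPO risk bounds).** *Suppose that Assumption 2 holds and that $\Delta(\epsilon)\le\beta\sqrt\epsilon$ for the SPO+ loss. Run IWMD with target*

$$\epsilon_n=CpD_S^2\beta^2\ln(e/\delta)/n.$$

*With probability at least $1-\delta$, it requests at most $n$ labels, and the excess SPO risk $\mathcal E$ of its output satisfies*

- *(a) $\mathcal E\le D_S\beta\sqrt{\epsilon_n}$.*

*If a pointwise error bound $\phi(\epsilon,x)\le C'\sqrt\epsilon$ also holds, then on the same event*

- *(b) $\mathcal E\le L_wC'\beta\epsilon_n$, provided that $w^*$ is $L_w$-Lipschitz on the set of predictions;*
- *(c) $\mathcal E\le D_Sb_0^{-\kappa}(C'\sqrt{\epsilon_n})^{1+\kappa}$, provided that $S$ is a polytope and $\mathbb P(\nu_S(h^*(x))\le b)\le(b/b_0)^\kappa$ for all $b>0$.*

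Part *(b)* covers strongly convex feasible regions with predictions bounded away from zero [Liu and Grigas, 2021]. The exponents in *(a)* and *(c)* agree with those of supervised plug-in methods [Hu et al., 2022]. The benefit of active selection appears in the coefficient. In particular, *(a)* involves neither $\chi$ nor a pointwise bound.

*Proof of Theorem 4.* By Theorem 1, the label bound holds and the output $h$ has excess surrogate risk at most $\epsilon_n$. As in Lemma 2 of [Anonymous, 2024], optimality of $w^*(h)$ for $h$ gives, at each $x$,

$$h^{*T}(w^*(h)-w^*(h^*))\le(h^*-h)^T(w^*(h)-w^*(h^*))\le\|h-h^*\|\,\|w^*(h)-w^*(h^*)\|.$$

The expectation of the left side is $\mathcal E$, and $\mathbb E\|h-h^*\|\le\beta\sqrt{\epsilon_n}$. Bounding the last factor by $D_S$ proves *(a)*. Bounding it by $L_wC'\sqrt{\epsilon_n}$ proves *(b)*.

For *(c)*, suppose that $\nu_S(h^*(x))>C'\sqrt{\epsilon_n}$. Then the segment from $h^*(x)$ to $h(x)$ contains no degenerate vector. The optimal vertex is locally constant along the segment, so the two decisions agree. The remaining features have probability at most $(C'\sqrt{\epsilon_n}/b_0)^\kappa$, and each contributes at most $D_SC'\sqrt{\epsilon_n}$. □

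## 4 EXAMPLES OF $\Delta(\epsilon)$

**Quadratic growth.** Lemmas 3 and 4 of [Anonymous, 2024] assume that $\mathbb E\|h(x)-h^*(x)\|^2\le C_1(R(h)-R^*)$. The resulting function $\phi$ is large at rare or high-leverage features. Under the same assumption, Jensen's inequality gives $\Delta(\epsilon)\le\sqrt{C_1\epsilon}$. IWMD therefore needs $O(pC_1L^2\ln(e/\delta)/\epsilon)$ labels, whatever the feature distribution is.

**A gap between the error bounds.** Take the problem with $b=\lambda e_1$ in the proof of Theorem 2, and let $t=\epsilon'/(L\lambda)\le s$. Then $\Delta(\epsilon')\le2t$. Each point $(s-t)e_1+te_j$ is $\epsilon'$-optimal, so every valid pointwise bound has $\phi(\epsilon',\chi e_j)\ge\chi t$ for all $j$. Hence

$$\mathbb E[\phi(\epsilon',x)]\ge\tfrac p2\Delta(\epsilon'),\qquad\bar\phi(\epsilon')\ge\tfrac\chi2\Delta(\epsilon').$$

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

For convex Lipschitz losses and convex classes of linear predictors, one rule based on prediction uncertainty attains both the minimax label complexity and the minimax stream length under a power-law error bound.

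Several questions remain open. Our sharp bounds require $\bar\Delta$ as an input, and we do not know whether the logarithmic cost in Proposition 1 is necessary. The guarantees are minimax, so particular distributions may allow better ones. We have also treated each convex program as solved exactly and have not tested the algorithm numerically.

## A COMPLEMENTARY PROOFS

*Proof of Lemma 1.* Start in coordinates where $\mu$ is in Lewis position. Then $\|x\|\le\chi/p$, and (1) gives $\mathbb E[xx^T]\preceq\chi I/p^2$.

We first prove (3). An average of $m$ i.i.d. positive semidefinite matrices with operator norm at most $b$ and mean $aI$ dominates $aI/2$, except with probability $pe^{-ma/(8b)}$ [Tropp, 2012]. Thus, with probability at least $1-\delta/2$,

$$\frac1m\sum_i\frac{x_ix_i^T}{\|x_i\|}\succeq\frac I{2p}.$$

In particular, the sample spans $\mathbb R^p$. If $A$ puts the sample in Lewis position, then

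$$\frac Ip=\frac1m\sum_i\frac{Ax_ix_i^TA^T}{\|Ax_i\|}\succeq\frac{AA^T}{2p\|A\|_{\rm op}}.$$

Hence $\|A\|_{\rm op}\le2$, which gives (3) for $Ax$.

Statement (2) does not depend on the coordinates. Since $\|Vx\|$ is a fixed multiple of the mean of $|w^TVx|$ over a standard Gaussian vector $w$, it suffices to treat row vectors. Let

$$\mathcal B=\{v:\mathbb E|v^Tx|\le1\},\qquad F=\sup_{v\in\mathcal B}|\hat N(v^T)-N(v^T)|.$$

We show that $F\le1/2$. Symmetrization and contraction [Ledoux and Talagrand, 1991] give $\mathbb EF\le4\,\mathbb E\sup_{v\in\mathcal B}v^T\bar x$, where $\bar x=\frac1m\sum_i\varepsilon_ix_i$ and the $\varepsilon_i$ are independent uniform signs.

Let $y$ have the law of $x/\|x\|$ under the probability measure $\|x\|\mu(dx)$. The argument for (4) gives $\mathbb E_y[yy^T]=I/p$. For $v\in\mathcal B$, it also gives $\mathbb E_y|v^Ty|\le1$ and $\|v\|\le p$. With $W(y)=p\,y^T\bar x$ and $\theta=1/100$, we obtain

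$$v^T\bar x=\mathbb E_y[(v^Ty)W(y)]\le\theta+p\,\mathbb E_y\big[|W(y)|\mathbf 1\{|W(y)|>\theta\}\big].$$

For fixed $y$, $W(y)$ is an average of $m$ independent centered variables whose absolute values and variances are at most $\chi$. By Cauchy–Schwarz and Bernstein's inequality, the last term has expectation at most

$$p\sqrt{2\chi/m}\;e^{-m\theta^2/(6\chi)},$$

which is at most $\theta$ when $C$ is large. So $\mathbb EF\le8\theta$.

The functions $|v^Tx|$, $v\in\mathcal B$, take values in $[0,\chi]$ and have variance at most $\chi$. The inequality of Bousquet [2002] therefore gives, with probability at least $1-e^{-t}$,

$$F\le2\,\mathbb EF+\sqrt{2\chi t/m}+4\chi t/(3m).$$

Taking $t=\ln(2/\delta)$ and $C$ large makes the right side at most $1/2$. □

*Proof of Proposition 1.* We first show that $\Delta(t)/t$ is nonincreasing. Let $\Theta^*$ be a point of $K^*$ nearest to $\Theta$, and let $s\in[0,1]$. By the triangle inequality, the distance from $\Theta^*+s(\Theta-\Theta^*)$ to $K^*$ is $s$ times that of $\Theta$. By convexity, its excess risk is at most $s$ times that of $\Theta$. So $\Delta(st)\ge s\Delta(t)$.

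Work on the event that Lemma 1 holds and that Lemma 4 holds in every epoch. The feature and label bounds follow by summation. Let $j$ be the last epoch whose search set meets $K^*$. It exists because epoch $0$ has this property by (2). The output of epoch $j$ has excess risk at most $\gamma Lr_j$. Each later search set contains its center, so epoch $i>j$ increases the risk by at most $\gamma Lr_i$. The final excess risk is therefore at most $2\gamma Lr_j$.

If $j=J-1$, this is at most $\epsilon$ by hypothesis. Otherwise the next search set misses $K^*$, so (2) gives $r_j/2<2\Delta(\gamma Lr_j)$. If $\gamma Lr_j>\epsilon/2$, then

$$\Delta(\gamma Lr_j)\le\frac{2\gamma Lr_j}{\epsilon}\Delta(\epsilon/2)\le\frac{r_j}4,$$

which is a contradiction. Hence $2\gamma Lr_j\le\epsilon$. □

The lower bounds use three standard facts [Tsybakov, 2009].

- The divergence from a random sign with mean $a$ to one with mean $b$ is at most $(a-b)^2/(1-b^2)$.
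- Distinguishing $P$ from $P'$ with both errors at most $\delta$ requires $\mathrm{KL}(P\|P')\ge\ln(1/(4\delta))$.
- By Fano's inequality, identifying one of $P_1,\dots,P_M$ with error at most $\delta$ requires $\frac1M\sum_j\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\ln M-\ln2$ for every $P_0$. For $M\ge4$ and $\delta\le1/8$, the right side is at least $\frac38\ln M$.

*Proof of Theorem 2.* Put $s=\bar\Delta(\epsilon)/2$ and $\lambda=3\epsilon/(Ls)\le1/4$. Let $x=\chi e_j$ with probability $1/\chi$ for each $j\le p$, and let $x=0$ otherwise. Then $x/p$ is in Lewis position, and the largest Lewis weight is $\chi$. Take

$$K=\Big\{\theta\ge0:\sum_j\theta_j\le s\Big\},\qquad\ell(a,c)=L|a-c|,\qquad c\in\Big\{\pm\frac{s\chi}{3\lambda}\Big\}.$$

The sign of $c$ has mean $b_j$ at $x=\chi e_j$ and mean zero at $x=0$. The family consists of $b=\lambda e_j$ for $j\ge1$ and $b=\lambda e_1+2\lambda e_j$ for $j\ge2$. The conditional mean of $c$ has coefficient vector $sb/(3\lambda)\in K$.

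Predictions never exceed $|c|$ in absolute value, so $R(\theta)=L(|c|-b^T\theta)$. Each $b$ has a coordinate $j^*$ that exceeds all others by at least $\lambda$. The minimizer is $se_{j^*}$, and

$$R(\theta)-R^*\ge L\lambda(s-\theta_{j^*}),\qquad N(\theta-se_{j^*})=\|\theta-se_{j^*}\|_1\le2(s-\theta_{j^*}).$$

It follows that $\Delta(t)\le\bar\Delta(\epsilon)\min\{1,t/(3\epsilon)\}\le\bar\Delta(t)$, so Assumption 1 holds. Moreover, an $\epsilon$-optimal output has $\theta_{j^*}\ge2s/3$, and so it identifies $j^*$. Let $n_j$ be the number of labels observed at $\chi e_j$.

Part *(a)*. Compare $b=\lambda e_1$ with $b=\lambda e_1+2\lambda e_j$. By the chain rule, the divergence between the two transcripts is at most $6\lambda^2\mathbb E[n_j]$, with expectation under $b=\lambda e_1$. So

$$\mathbb E[n_j]\ge\frac{\ln(1/(4\delta))}{6\lambda^2}\qquad\text{for }j=2,\dots,p.\tag{11}$$

Sum over $j$ and use $\lambda^{-2}=\Gamma(\epsilon)/36$.

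Part *(b)*. Give the learner $T$ fully labeled samples, so that $\mathbb E[n_j]=T/\chi$. Then (11) gives the term in $\ln(1/\delta)$. Let $P_j$ correspond to $b=\lambda e_j$ and $P_0$ to $b=0$. Since $\mathrm{KL}(P_j\|P_0)\le\lambda^2T/\chi$, Fano's inequality gives the term in $\ln p$.

Part *(c)*. The law of $n_j$ now does not depend on $b$. With a budget of $n$ labels, $\frac1p\sum_j\mathrm{KL}(P_j\|P_0)\le\lambda^2n/p$. Fano's inequality gives $n=\Omega(p\lambda^{-2}\ln p)$. Combining this with *(a)* proves the claim. □

*Proof of Theorem 3.* Part *(a)*. We index time by labels and set $H_0=\mathcal H$. While waiting for label $n$, the algorithm queries $x$ with probability proportional to

$$U_n(x)=\max_{h,h'\in H_{n-1}}\|h(x)-h'(x)\|.$$

Let $Z_n=\mathbb E_\mu[U_n(x)]$. Given the past, the $n$th labeled feature has density $U_n/Z_n$ with respect to $\mu$. Define

$$A_n(h)=\sum_{i\le n}\frac{\ell(h(x_i),c_i)}{LU_i(x_i)},\qquad H_n=\Big\{h\in H_{n-1}:A_n(h)\le\min_{H_{n-1}}A_n+s_n\Big\}.$$

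The slackness is $s_n=\sqrt{2^{j+1}\Lambda_j}$, where $j=\lceil\log_2n\rceil$ and $\Lambda_j=\ln(4(j+1)^2|\mathcal H|/\delta)$. The output is any member of $H_n$.

Let $W_n=\sum_{i\le n}1/Z_i$, and fix $h$. Until $h$ or $h^*$ is removed,

$$A_n(h)-A_n(h^*)-W_n(R(h)-R^*)/L$$

is a martingale whose increments have conditional range at most two. Apply the maximal Azuma–Hoeffding inequality up to time $2^j$, and take a union bound over $h$ and $j\ge0$. With probability at least $1-\delta$, all these stopped martingales are at most $s_n$ in absolute value for every $n$.

On this event, $h^*$ is never removed, by induction on $n$. Every $h\in H_n$ then satisfies $R(h)-R^*\le2Ls_n/W_n$. If some $Z_n$ is zero, querying stops and all remaining predictors are optimal.

Let $\epsilon_j$ be the largest excess risk in $H_{2^j}$. For $2^j<i\le2^{j+1}$, the error bound gives $Z_i\le2\beta\epsilon_j^\alpha$. Therefore,

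$$\epsilon_{j+1}\le a_j^{1-\alpha}\epsilon_j^\alpha,\qquad\text{where }a_j^{1-\alpha}=8L\beta\sqrt{\Lambda_{j+1}/2^j}.$$

The Lipschitz property gives $\epsilon_0\le L\beta\epsilon_0^\alpha$, so $\epsilon_0\le a_0$. Also, $a_j\le2^{1/(2-2\alpha)}a_{j+1}$. Induction gives $\epsilon_j\le2^{1/(2(1-\alpha)^2)}a_j$. Taking $j=\lfloor\log_2n\rfloor$ proves the claim.

Part *(b)*. Let $M=|\mathcal H|$, $s=\beta\epsilon^\alpha$ and $\lambda=4\epsilon/(Ls)\le1/2$. Take $x$ uniform on $\{\pm1\}^M$, $h_j(x)=sx_j/2$ and $\ell(a,c)=L|a-c|$. In problem $j$, the label is $\pm s/(2\lambda)$ and its sign has conditional mean $\lambda x_j$.

Then $h_j=\mathbb E[c|x]$ is optimal, and every other predictor has excess risk $2\epsilon$. Any two predictions differ by at most $s$, so $\phi(t,x)=\beta t^\alpha$ is a valid error bound. A successful learner must identify $j$.

Whichever feature is selected, one label contributes at most $\lambda^2$ to the divergence from the problem with unbiased signs. It contributes at most $6\lambda^2$ to the divergence between two problems of the family. Fano's inequality and the two-point bound give $n=\Omega(\lambda^{-2}\ln(M/\delta))$. □
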